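\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Pz}{\mathbb P_0}
\newcommand{\Po}{\mathbb P_1}
\newcommand{\Ez}{\mathbb E_0}
\newcommand{\Eo}{\mathbb E_1}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Certifying Live Alpha:}\\
\textsc{Sharp Frontiers When Economic Death Is Unobserved}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal can pass a valid test after its edge has disappeared. We study rules with false-deployment probability at most $\alpha$ and probability at most $\eta\ge\alpha$ of deploying after death. Death is permanent and unobserved. It may depend on past returns, but not on the researcher's private randomization. In every experiment with continuous likelihood ratio, a single rule with a random evidence threshold is within $\eta$ of the optimal power at all deadlines. In the canonical Gaussian experiment it exactly minimizes the expected information used for power one, and the minimum is $\log(\eta/\alpha)+(\eta^{-1}-\eta)/2$. In that experiment, as $\eta=\alpha\to0$, power $1-\beta$ requires lifetime information $(1-\beta)/\alpha-2$ up to an exponentially small error, and certified capacity jumps at this frontier. We also obtain sharp small-$\alpha$ frontiers for i.i.d.\ observations, where Lorden's $L$-number replaces Kullback--Leibler information, and for Gaussian signals that die at an unknown fixed date or decay along an unknown convex path.
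\end{abstract}

\section{Introduction}

The evidence for a trading signal comes from its past, while a position earns from its future. A researcher can be right that an edge existed and still deploy after it has gone. This risk depends on the evidence itself. Returns that persuade one desk are visible to others, and anomalies weaken once they become known \cite{mp}.

Bonacorsi \cite{bon} asks how much information a finite-lived signal must generate to be certified with size $\alpha$ and power $1-\beta$. In the Gaussian experiment the frontier is $\frac12(z_{1-\alpha}+z_{1-\beta})^2\sim\log(1/\alpha)$ nats, and the value left just above it vanishes at an inverse-logarithmic rate. In that analysis the lifetime is known, observed, or replaced by the earliest death in a declared family. The error being controlled is deployment of a signal that never had an edge. We let death be unobserved and also bound, by $\eta$, the probability of deploying a signal that no longer has one. We call such a rule \emph{live}.

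Our central result is an optimality theory for live rules. When the likelihood ratio is continuous, Wald's constant threshold for its logarithm should be replaced by a private threshold that is uniform apart from one atom. This rule has an exact extremal property (Theorem~\ref{thm:exact}). It is also within $\eta$ of the best power at every fixed or random deadline, without knowing the deadline (Theorem~\ref{thm:uniform}). The resulting Gaussian frontier, and those for two narrower classes of decay, are in Table~\ref{tab}. Abrupt hidden death makes certification exponentially more demanding, even when its date does not react to the data. Smooth convex decay still costs a factor of at least nine.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}\toprule
Economic death & Critical lifetime information & Reference\\\midrule
Known date & $\sim\log(1/\alpha)$ & \cite{bon}\\
Unknown convex decay, true shape $f$ & $\sim\kappa(f)\log(1/\alpha)$, \ $\min_f\kappa(f)=9$ & Theorem~\ref{thm:convex}\\
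Abrupt, at an unknown fixed date & $\sim(1-\beta)/[\alpha\log(1/\alpha)]$ & Theorem~\ref{thm:fixed}\\
Abrupt, at an unknown stopping time & $(1-\beta)/\alpha-2+O(e^{-c/\alpha})$ & Theorem~\ref{thm:frontier}\\\bottomrule
\end{tabular}
\caption{Gaussian frontiers in nats, for fixed $\beta$ and $\alpha\to0$. In the last three rows, deployment after death has probability at most $\alpha$.}
\label{tab}
\end{table}

The difference matters at conventional levels. For $\alpha=\eta=0.05$ and power $0.90$, the Gaussian live frontier lies between $16$ and $22$ nats, against $4.28$ in \cite{bon}. Whenever $\eta<1-\beta$, the inverse-logarithmic capacity law is replaced by a jump (Theorem~\ref{thm:jump}). For a general i.i.d.\ experiment, Kullback--Leibler (KL) information no longer determines the frontier (Theorem~\ref{thm:iid}). We also solve exactly the Gaussian problem with an independent exponential deadline. At $\eta=1$ this settles the exponential case of the random-deadline question in \cite[Appendix D]{bon} (Corollary~\ref{cor:exp}).

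The closest earlier work is that of Lyu and Xu \cite{lx}. They select a time at which the value in a sequence of games exceeds a target, against an adaptive opponent who can lower it. They show that private randomization is needed. They also give necessary and sufficient conditions on the budget of games, which they contrast with the logarithmic budget that suffices against a static opponent. Randomized timing appears earlier in selective prediction \cite{dru,qv}. We claim no priority for this kind of guarantee, for the need to randomize, or for the order of the budget in those settings. Our contribution is the exactly optimal rule, the sharp frontiers, and their consequences for capacity.

Several other ideas are borrowed. Worst-case conditioning on the history before a change is Lorden's \cite{lor71}, and data-dependent change times are studied in \cite{mou}. Our upper bounds use the classical duality between bounded potentials and maximal functions \cite{dm}. The link between a martingale's log-maximum and the time of its maximum is developed in \cite{ny}, and randomized stopping against a hidden competitor in \cite{de}. Related recent work treats time-sensitive tests under a size constraint \cite{cle}, current-effect inference under H\"older drift \cite{sw}, and adversaries who observe the certificate \cite{sin}.

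\section{Model}

\subsection{Probabilistic setup}

Let $(\F_t)$ be a right-continuous filtration, completed on each bounded horizon. The laws $\Pz$ (no edge) and $\Po$ (live signal) are locally equivalent, with likelihood ratio process $L=e^Z$ and $L_0=1$. Outside Section~\ref{sec:iid}, $L$ is continuous. This covers the model of \cite{bon} with a stochastic predictor. A star denotes a running supremum, as in $Z^*_t=\sup_{s\le t}Z_s$. We write $\Phi$ for the standard normal distribution function and $z_u=\Phi^{-1}(u)$.

In the \emph{canonical experiment}, $Z$ generates the filtration and $Z_t=B_t+t/2$, where $B$ is a $\Po$-Brownian motion. Under $\Pz$ the drift of $Z$ is $-1/2$. A lifetime $A$ carries $\I=A/2$ nats.

A \emph{rule} is a deployment time $\tau\in[0,\infty]$. It is a stopping time for the filtration enlarged by a private uniform variable $U$, which is independent of the data under every law. Integrating out $U$ gives the adapted increasing process
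\[
K_t=\mathbb P(\tau\le t\mid\F_t),\qquad K_{0-}=0 .
\]
Conversely, an adapted right-continuous increasing $K$ with values in $[0,1]$ defines the rule $\inf\{t:K_t\ge U\}$. For nonnegative optional $\xi$,
\begin{equation}\label{eq:change}
\Eo[\xi_\tau;\tau<\infty]=\Ez[L_\tau\xi_\tau;\tau<\infty]=\Ez\int_{[0,\infty)}L_t\xi_t\,dK_t .
\end{equation}

\subsection{The live certification contract}

A \emph{death scenario} consists of an $(\F_t)$-stopping time $\nu$ and a law $Q$, locally absolutely continuous with respect to $\Pz$, whose density process is constant from $\nu$ on. The signal thus behaves arbitrarily before $\nu$ and has no edge afterwards. The researcher knows neither $Q$ nor $\nu$. For $0<\alpha\le\eta\le1$, a rule is \emph{live} if
\begin{equation}\label{eq:contract}
\Pz(\tau<\infty)\le\alpha,\qquad
Q(\nu\le\tau<\infty)\le\eta\quad\text{for every death scenario }(Q,\nu).
\end{equation}
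The case $\eta=1$ is the contract of \cite{bon}. Taking $\nu=0$ shows that assuming $\alpha\le\eta$ loses nothing. The power envelope at a deadline $T$ is
\[
\pi(T)=\sup\{\Po(\tau\le T):\tau\text{ live}\}.
\]

\begin{lemma}[Conditional form of the contract]\label{lem:cond}
The second condition in \eqref{eq:contract} holds if and only if
\begin{equation}\label{eq:cond}
\Ez[K_\infty-K_{\nu-}\mid\F_\nu]\le\eta
\end{equation}
for every bounded stopping time $\nu$. In that case, every stopping time $\nu$ satisfies
\begin{equation}\label{eq:uncond}
\Pz(\nu\le\tau<\infty)\le\eta\,\Pz(\nu<\infty).
\end{equation}
\end{lemma}

\begin{proof}
For necessity, take $Q=\Pz(\cdot\mid E)$ with $E\in\F_\nu$ of positive probability. For sufficiency, let $\Gamma$ be the density process of $Q$. Condition \eqref{eq:cond} at $\nu\wedge n$ gives
\[
Q(\nu\le\tau\le n)=\Ez[\Gamma_\nu(K_n-K_{\nu-});\nu\le n]\le\eta\,Q(\nu\le n).
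\]
Let $n\to\infty$. The choice $Q=\Pz$ gives \eqref{eq:uncond}.
\end{proof}

\section{Reliable certification before unobserved death}

\subsection{The optimal random threshold}

Define
\begin{equation}\label{eq:theta}
\ell=\log\frac\eta\alpha,\qquad \bar h=\ell+\frac1\eta-1,\qquad
\Theta=\ell+\frac{\min(U,1-\eta)}{\eta}.
\end{equation}
The law of $\Theta$ has density $\eta$ on $[\ell,\bar h)$ and an atom of mass $\eta$ at $\bar h$. Its distribution function is $F(z)=\eta(z-\ell)_+$ for $z<\bar h$ and $F(z)=1$ otherwise. Direct integration gives
\begin{equation}\label{eq:equalizer}
\int_{[m,\infty)}e^{m-h}F(dh)=\eta\,e^{-(\ell-m)_+}\one_{\{m\le\bar h\}}.
\end{equation}
In particular, $\mathbb Ee^{-\Theta}=\alpha$.

\begin{theorem}[Exact extremality]\label{thm:exact}
Let $N$ be a nonnegative c\`adl\`ag $\Pz$-martingale with $N_0=1$ and no upward jumps. Then
\[
\tau_N=\inf\{t:N_t\ge e^\Theta\}
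\]
is live. If also $N_t\to0$ $\Pz$-almost surely, then every live rule satisfies
\begin{equation}\label{eq:extremal}
\Ez[N_\tau\wedge e^h;\tau<\infty]\le\mathbb E[1\wedge e^{h-\Theta}],\qquad h\in\mathbb R,
\end{equation}
and $\tau_N$ attains equality for all $h$.
\end{theorem}

\begin{proof}
For $h\ge0$ put $\sigma_h=\inf\{t:N_t\ge e^h\}$. Fix a bounded stopping time $\nu$ and let $m=\log N^*_\nu$. Since $N$ does not jump upward, $\nu\le\sigma_h$ implies $m\le h$. Ville's inequality started at $\nu$ yields
\[
\Pz(\nu\le\sigma_h<\infty\mid\F_\nu)\le e^{m-h}\one_{\{m\le h\}}.
\]
Integrating against $F(dh)$ and using \eqref{eq:equalizer} proves \eqref{eq:cond}. The case $\nu=0$ bounds the size by $\alpha$.

Now let $\tau$ be live. For $h\le\ell$, the left side of \eqref{eq:extremal} is at most $\alpha e^h$, which is the right side. For $h\ge\bar h$, it is at most $1$ by optional sampling, which is again the right side. For $\ell\le h\le\bar h$, on $\{\tau<\infty\}$,
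\[
N_\tau\wedge e^h\le e^\ell+\int_\ell^he^x\one_{\{\sigma_x\le\tau\}}\,dx .
\]
By \eqref{eq:uncond} and Ville's inequality,
\begin{equation}\label{eq:rival}
e^x\,\Pz(\sigma_x\le\tau<\infty)\le\eta .
\end{equation}
The left side of \eqref{eq:extremal} is therefore at most $\eta+\eta(h-\ell)$. By \eqref{eq:equalizer}, this equals the right side.

Finally, $N$ stopped at $\sigma_x$ is bounded and converges to $e^x\one_{\{\sigma_x<\infty\}}$. Hence $\Pz(\sigma_x<\infty)=e^{-x}$, and conditioning on $\Theta$ gives equality for $\tau_N$.
\end{proof}

Write $\tau^\circ=\tau_L=\inf\{t:Z_t\ge\Theta\}$. At $\eta=1$ this is Wald's one-sided test \cite{wald}.

\begin{corollary}[Exact information cost]\label{cor:cost}
In the canonical experiment, among live rules with $\Po(\tau<\infty)=1$,
\[
\min\tfrac12\Eo\tau=\log\frac\eta\alpha+\frac12\Bigl(\frac1\eta-\eta\Bigr),
\]
and $\tau^\circ$ attains the minimum.
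\end{corollary}

\begin{proof}
We may assume $\Eo\tau<\infty$, so that $Z_\tau$ is integrable with mean $\frac12\Eo\tau$. By \eqref{eq:change}, inequality \eqref{eq:extremal} for $N=L$ reads $\Eo[1\wedge e^{h-Z_\tau}]\le\mathbb E[1\wedge e^{h-\Theta}]$. For real $z,z'$,
\[
\int_{\mathbb R}\bigl(1\wedge e^{h-z'}-1\wedge e^{h-z}\bigr)\,dh=z-z',
\]
and the integrand has constant sign. Fubini's theorem gives $\Eo Z_\tau\ge\mathbb E\Theta=\ell+(1-\eta^2)/(2\eta)$. The first passage of $Z$ to $h$ has $\Po$-mean $2h$, so $\tau^\circ$ attains this value.
\end{proof}

For $\alpha=\eta=0.05$ the cost is $9.975$ nats, against $\log20\approx2.996$ under the size constraint alone.

\begin{remark}[A rival is least favorable]\label{rem:rival}
For $N=L$, inequality \eqref{eq:rival} is exactly the contract in the scenario with density $L_{t\wedge\sigma_x}$ and death time $\sigma_x$. There the signal follows $\Po$ until a rival, running Wald's test with an unknown threshold $x$, certifies it and trades it away. Corollary~\ref{cor:cost} thus remains true when the contract covers only these scenarios. Under that weaker contract, \eqref{eq:change} and \eqref{eq:extremal} still give
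\[
\Po(\tau\le A)\le\eta(1+y)+\Po(Z_A^*>\ell+y),\qquad y\ge0 .
\]
Since $Z_A^*/A\to1/2$, the leading term in the last row of Table~\ref{tab} is also unchanged.
\end{remark}

\subsection{One rule for every deadline}

\begin{theorem}[Uniform power envelope]\label{thm:uniform}
In any experiment with continuous $L$, and for every $\Po$-almost surely finite stopping time $T$,
\[
\Po(\tau^\circ\le T)=\Eo F(Z_T^*)\le\pi(T)\le\Eo F(Z_T^*)+\eta .
\]
\end{theorem}

\begin{proof}
Only the last inequality needs proof. By monotone convergence we may take $T$ bounded. Let $E=\{Z_T^*<\bar h\}$, and let $W_t=\Ez[L_T\one_E\mid\F_t]$ be c\`adl\`ag. Then $W_t\le L_{t\wedge T}$, and $W$ is constant after $T$. For $\nu_y=\inf\{t:W_t>y\}$, optional sampling gives
\[
y\,\Pz(\nu_y<\infty)\le\Ez[W_T;\nu_y<\infty]\le\Po(E,\ L_T^*\ge y).
\]
For a live rule, optional sampling and \eqref{eq:uncond} now yield
\begin{align*}
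\Po(\tau\le T,\,E)=\Ez[W_\tau;\tau\le T]
&\le\alpha e^\ell+\int_{e^\ell}^\infty\Pz(\nu_y\le\tau<\infty)\,dy\\
&\le\eta+\eta\int_{e^\ell}^\infty\Po(E,\ L_T^*\ge y)\,\frac{dy}y
=\eta+\Eo[F(Z_T^*);E].
\end{align*}
Add $\Po(E^c)=\Eo[F(Z_T^*);E^c]$.
\end{proof}

When $\eta=\alpha$, the possible loss is no more than the power of a lottery that ignores the data. For an exponential deadline the envelope can be found exactly.

\begin{corollary}[Exact frontier for an exponential deadline]\label{cor:exp}
Add to the canonical experiment a deadline $H\sim\mathrm{Exp}(\varrho)$, independent of $Z$ under both laws and observed when it occurs. Put $a=\frac12+\sqrt{1/4+2\varrho}$ and $r=1-1/a$. Then
\[
\max_{\tau\ \mathrm{live}}\Po(\tau<H)
=\Bigl(\frac\alpha\eta\Bigr)^{r}\frac\eta r\Bigl[1-(1-r)e^{-r(1/\eta-1)}\Bigr].
\]
\end{corollary}

\begin{proof}
Since $a(a-1)=2\varrho$, the process $N_t=e^{aZ_t}\one_{\{t<H\}}$ satisfies all hypotheses of Theorem~\ref{thm:exact}. By \eqref{eq:change}, $\Po(\tau<H)=\Ez[N_\tau^{1-r};\tau<\infty]$. The identity
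\[
x^{1-r}=r(1-r)\int_0^\infty(x\wedge y)\,y^{-1-r}\,dy
\]
and \eqref{eq:extremal} show that $\tau_N$ maximizes this quantity. Its value is $\mathbb Ee^{-r\Theta}$, which is the stated expression.
\end{proof}

At $\eta=1$ the maximum is $\alpha^r$, so the constant-threshold benchmark of \cite[Appendix D]{bon} is optimal. In that case the proof reduces to the power tilt used for discounted rewards in \cite[Section 7]{cle}. The mean lifetime information is $1/(2\varrho)=(1-r)^2/r$. Power $0.90$ at $\alpha=0.05$ needs about $26.5$ nats if $\eta=1$, and about $91$ nats if $\eta=0.05$.

\subsection{The form of every live rule}

\begin{proposition}[Representation]\label{prop:rep}
In the canonical experiment, every live rule admits a continuous nonnegative $\Pz$-local martingale $N$ with $N_0\le1$ such that
\[
0\le K_t-\eta(\log N_t^*-\ell)_+\le\eta\qquad\text{for all }t .
\]
\end{proposition}

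\begin{proof}
The martingale $W_t=\Ez[K_\infty\mid\F_t]$ is continuous, with $W_0\le\alpha$ and $K\le W\le K+\eta$. Put $\bar W=\eta\vee W^*$. Since $K$ increases, $K\le W\le\bar W\le K+\eta$. Use the Az\'ema--Yor transform \cite{ceo}
\[
N=\alpha^{-1}e^{\bar W/\eta-1}(\eta-\bar W+W)\ge0 .
\]
The measure $d\bar W$ is carried by $\{W=\bar W\}$, so $dN=\alpha^{-1}e^{\bar W/\eta-1}dW$, and $N_0=W_0/\alpha$. Also $N\le e^{\ell+\bar W/\eta-1}$, with equality when $W=\bar W$. Hence $\eta(\log N^*-\ell)_+=\bar W-\eta$.
\end{proof}

Up to an error $\eta$ in its conditional distribution function, every live rule is therefore a uniform threshold on the logarithm of some betting wealth.

\section{The live frontier and certified capacity}

\subsection{Sharp Gaussian frontier}

In the canonical experiment, call $A$ \emph{feasible} if some live rule has $\Po(\tau\le A)\ge1-\beta$. Let $\I_{\rm live}$ be the infimum of $A/2$ over feasible $A$.

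\begin{theorem}[Live certification frontier]\label{thm:frontier}
Fix $\beta\in(0,1)$. There is $c=c(\beta)>0$ such that, as $\eta\to0$ and uniformly for $0\le\log(\eta/\alpha)\le1/\eta$,
\[
\I_{\rm live}=\log\frac\eta\alpha+\frac{1-\beta}\eta-2+O(e^{-c/\eta}).
\]
\end{theorem}

The proof is in Appendix~\ref{app:frontier}. In this range the costs of search and of hidden death add. A Bonferroni search over $n$ candidates divides $\alpha$ by $n$. If $\eta$ is imposed per candidate, this adds $\log n$ nats.

\subsection{Capacity jumps at the frontier}

Following \cite{bon}, let $c_{\rm live}(A)$ be the supremum of $\Eo(A-\tau)_+$ over live rules with $\Po(\tau\le A)\ge1-\beta$. Set it to zero when $A$ is infeasible.

\begin{theorem}[Discontinuous capacity]\label{thm:jump}
In the canonical experiment, suppose $\eta<1-\beta$. For every feasible $A$,
\[
c_{\rm live}(A)\ge j:=\int_0^\infty\bigl(1-\beta-\eta-\eta\,\Eo Z_v^*\bigr)_+dv>0,
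\qquad j\ge\frac{(1-\beta-2\eta)_+^2}{\eta}.
\]
If $\beta$ is fixed, $\eta\to0$, $\eta\ell\to0$ and $\eta A/2\to x<\infty$ along feasible horizons, then
\[
\frac{c_{\rm live}(A)}A\longrightarrow
\begin{cases}x/2,&1-\beta\le x\le1,\\ 1-1/(2x),&x\ge1.\end{cases}
\]
\end{theorem}

\begin{proof}
Fix $v\in[0,A]$, put $s=A-v$, and let $\nu_y=\inf\{t\ge s:L_t\ge yL_s\}$. For $t\ge s$ we have $L_t\le L_s(1+\int_1^\infty\one_{\{\nu_y\le t\}}dy)$. Apply \eqref{eq:cond} at $s$ and at $\nu_y\wedge A$. Independence of increments and $\Pz(L_v^*\ge y)=\Po(L_v^*\ge y)/y$ give
\begin{equation}\label{eq:window}
\Po(A-v\le\tau\le A)\le\eta+\eta\int_1^\infty\Pz(L_v^*\ge y)\,dy
=\eta(1+\Eo Z_v^*)\le\eta\Bigl(2+\frac v2\Bigr).
\end{equation}
For the last step, $Z_v^*-Z_v$ has the $\Po$-law of $-\min_{[0,v]}Z$, which is bounded by the $\mathrm{Exp}(1)$ variable $-\min_{[0,\infty)}Z$.

A live rule with power at least $1-\beta$ thus has $\Po(\tau<A-v)\ge1-\beta-\eta-\eta\Eo Z_v^*$. This lower bound is nonpositive at $v=A$ and decreasing in $v$. Integration over $v$ gives $\Eo(A-\tau)_+\ge j$. The two claims about $j$ follow from $\Eo Z_v^*\to0$ as $v\to0$ and from $\Eo Z_v^*\le1+v/2$.

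For the limit, $Z_t^*/t\to1/2$ implies $\Eo F(Z_{uA}^*)\to1\wedge xu$ for $u\in(0,1]$. By Theorem~\ref{thm:uniform}, feasibility forces $x\ge1-\beta$, and $\limsup c_{\rm live}(A)/A\le\int_0^1(1\wedge xu)\,du$. If $x>1-\beta$, then $\tau^\circ$ eventually meets the power target and attains this limit. If $x=1-\beta$, the lower bound on $j$ attains it.
\end{proof}

Take $\alpha=\eta=0.05$ and $\beta=0.10$. Inequality \eqref{eq:window} with $v=A$ gives $\I_{\rm live}\ge16$. At $\I=22$ we have $Z_A\sim N(22,44)$ and $\Eo F(Z_A^*)\ge1-\Eo(20-Z_A)_+/20>0.91$. Hence $16\le\I_{\rm live}\le22$. At the frontier, capacity jumps from zero to at least $12.8$ units of information time.

The jump changes the entry model of \cite{bon}. With live certification, gross rent stays bounded away from zero as crowding lowers lifetime information toward the frontier. For every sufficiently small positive research cost, entry therefore stays strictly profitable until the frontier is reached.

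\subsection{Unknown decay profiles}

Let $\Pz$ be Wiener measure for $Y$, and let $dY_t=g(t)\,dt+dB_t$ under $\mathbb P_g$. Whether a rule is live does not depend on the alternative. To first order, attaining the frontier does not require knowing it either.

\begin{proposition}[One rule for all profiles]\label{prop:universal}
There is a continuous positive $\Pz$-martingale $N$ with $N_0=1$ and the following property. Fix any $T$ and any $f\in L^2[0,T]$ of unit norm. If $\eta\to0$, $\eta\ell\to0$ and $\eta a^2/2\to x\in(0,\infty)$, then
\[
\mathbb P_{af}(\tau_N\le T)\to1\wedge x .
\]
This is also the limit of the power envelope for known $a$, $f$ and $T$.
\end{proposition}

\begin{proof}
Let $(f_i)$ be dense in the unit sphere of $L^2[0,\infty)$, and extend $f$ by zero. Put
\[
N_t=\sum_{i,k\ge1}\frac{2^{-i}}{k(k+1)}\exp\Bigl(k\int_0^tf_i\,dY-\frac{k^2}2\int_0^tf_i^2\Bigr).
\]
Ville's inequality for the decreasing tail sums shows that the series converges uniformly almost surely, so $N$ is continuous. For fixed $i$, keep only the term with $k=\lfloor a\rfloor$. Under $\mathbb P_{af}$ this gives $\log N_T\ge a^2(\langle f_i,f\rangle-\frac12)+O_P(a)$. The lower limit of the power is thus at least $1\wedge x(2\langle f_i,f\rangle-1)$. Let $f_i$ approach $f$. Theorem~\ref{thm:uniform} gives the matching upper bound for all live rules, since $Z_T^*=a^2/2+O_P(a)$.
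\end{proof}

\section{Discrete observations and the information clock}\label{sec:iid}

Let the observations be i.i.d.\ with law $P_0$ or $P_1$, where $P_0\ne P_1$ are equivalent. No moment condition is imposed. The definitions and Lemma~\ref{lem:cond} carry over to integer times, with $K_{\nu-}=K_{\nu-1}$. Death at $\nu$ means that all observations after the $\nu$th are fresh draws from $P_0$. Lorden's $L$-number \cite{lor77}, known from overshoot corrections in sequential testing, is
\[
\mathcal L=\exp\Bigl(-\sum_{k\ge1}\frac{\Po(Z_k\le0)+\Pz(Z_k>0)}k\Bigr).
\]
The numerator equals $1-\mathrm{TV}(P_0^{\otimes k},P_1^{\otimes k})$, which decays geometrically. Thus $\mathcal L\in(0,1]$, and $\mathcal L$ is symmetric in the two laws.

\begin{theorem}[Live sample size]\label{thm:iid}
Let $\eta=\alpha\to0$ with $\beta\in(0,1)$ fixed. The least $n$ for which a live rule has $\Po(\tau\le n)\ge1-\beta$ satisfies
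\[
n\sim\frac{1-\beta}{\alpha\,\mathcal L}.
\]
\end{theorem}

\begin{proof}
Let $J_n$ count the strict record times of $Z$ in $\{0,\dots,n\}$, including time $0$. Let $T_+=\inf\{k\ge1:Z_k>0\}$ and $p=\Pz(T_+=\infty)$. For either law, the Sparre Andersen identity \cite[XII.7]{fel} states that
\[
1-\mathbb Es^{T_+}=\exp\Bigl(-\sum_{k\ge1}\frac{s^k}k\mathbb P(Z_k>0)\Bigr),\qquad0<s<1 .
\]
Let $s\uparrow1$ under $\Pz$. Under $\Po$, divide by $1-s$ and then let $s\uparrow1$. This gives $p>0$, $\Eo T_+<\infty$ and $p/\Eo T_+=\mathcal L$. By the renewal law of large numbers, $pJ_n/n\to\mathcal L$ under $\Po$, almost surely and in mean. It remains to prove
\begin{equation}\label{eq:records}
\Eo[1\wedge\alpha pJ_n]\le\pi(n)\le\alpha\,\Ez L_n^*\le\alpha(1+p\,\Eo J_n).
\end{equation}

Under $\Pz$, each record is the last one with conditional probability $p$. Given $\F_\nu$, the expected number of records at or after $\nu$ is therefore at most $1/p$. So $K_n=1\wedge\alpha pJ_n$ is live, which proves the first inequality.

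For the second, let $\nu_y$ be the first $k\le n$ with $L_k>y$, or $\infty$ if there is none. By \eqref{eq:uncond},
\[
\Ez[L_\tau;\tau\le n]\le\int_0^\infty\Pz(\nu_y\le\tau<\infty)\,dy\le\alpha\,\Ez L_n^* .
\]

For the third, let $\theta$ be the last record time, which is finite under $\Pz$. Then
\[
\Ez[L_n^*;\theta\le n]=p\sum_{k=0}^n\Ez[L_k;k\text{ is a record time}]=p\,\Eo J_n .
\]
Ville's inequality gives $\Pz(\theta>n\mid\F_n)\le L_n/L_n^*$, so $\Ez[L_n^*;\theta>n]\le1$.
\end{proof}

The attaining rule deploys at a randomly chosen record of the likelihood ratio. Since $p=1-\Eo e^{-Z_{T_+}}\le\Eo Z_{T_+}$, Wald's identity and symmetry give
\[
\mathcal L\le\min\{1,\ D_{\rm KL}(P_1\Vert P_0),\ D_{\rm KL}(P_0\Vert P_1)\}.
\]
A single very informative observation adds at most one record, because the signal may die just after it.

\section{Restricted forms of death}

\subsection{An unknown fixed date}

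The scenarios of Remark~\ref{rem:rival} react to the data. Removing that feedback saves only a logarithmic factor. In the canonical experiment, let $\mathbb P^{(s)}$ have density process $L_{t\wedge s}$, so that the signal dies at the deterministic time $s$.

\begin{theorem}[Frontier for exogenous death]\label{thm:fixed}
Require only that $\mathbb P^{(s)}(s\le\tau<\infty)\le\alpha$ for every $s\ge0$. If $\alpha\to0$ and $\alpha\log(1/\alpha)\,A/2\to x\in(0,\infty)$, then the supremum of $\Po(\tau\le A)$ tends to $1\wedge x$. For fixed $\beta\in(0,1)$, the critical lifetime information is therefore asymptotic to
\[
\frac{1-\beta}{\alpha\log(1/\alpha)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. The attaining rule deploys after rare bursts of evidence, whose timing a fixed death date cannot anticipate.

\subsection{Unknown convex decay}

Let $\mathcal C$ be the cone of continuous, convex, nonincreasing real functions on $[0,\infty)$. It contains linear decay and exponential decay net of a hurdle. With $\mathbb P_g$ as in Proposition~\ref{prop:universal}, require only
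\begin{equation}\label{eq:convex}
\mathbb P_g(\tau<\infty,\ g(\tau)\le0)\le\alpha\qquad\text{for all }g\in\mathcal C .
\end{equation}
Fix $f\in\mathcal C$ with $f(0)>0$ and first zero $T<\infty$. Write $\|\cdot\|_t$ for the norm of $L^2[0,t]$, and put
\[
d_t=\inf\{\|f-g\|_t:g\in\mathcal C,\ g(t)\le0\},\qquad
d=\sup_{0<t\le T}d_t,\qquad \kappa(f)=\frac{\|f\|_T^2}{d^2}.
\]

\begin{theorem}[Ninefold frontier]\label{thm:convex}
Fix $\beta\in(0,1)$. Consider the amplitudes $a>0$ for which some rule satisfying \eqref{eq:convex} has $\mathbb P_{af}(\tau\le T)\ge1-\beta$. As $\alpha\to0$, the infimum of their lifetime information $a^2\|f\|_T^2/2$ is asymptotic to $\kappa(f)\log(1/\alpha)$. Moreover $9\le\kappa(f)<\infty$, and $\kappa(f)=9$ if and only if $f$ is affine on $[0,T]$.
\end{theorem}

The proof is in Appendix~\ref{app:convex}. Under linear decay, one test at time $T/3$ attains the frontier to first order.

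\section{Discussion}

Lifetime information alone does not determine whether a signal can be deployed reliably. Table~\ref{tab} shows that the answer also depends on how the signal can die. A validation budget of order $\log(1/\alpha)$ certifies a current edge only if abrupt hidden death has been ruled out.

The results have explicit limits. Death is permanent, and the decision is a single irreversible deployment. The guarantee concerns the moment of deployment and says nothing about how long the edge then lasts. Competitors may know the rule, but not its private threshold. The fixed-horizon frontiers are asymptotic. At fixed error levels we give bounds for them and no closed formula. Proposition~\ref{prop:universal} is pointwise in the profile. The test attaining Theorem~\ref{thm:convex} is valid for all convex profiles but tuned to $f$. Finally, Theorem~\ref{thm:uniform} is uninformative at $\eta=1$, so we settle the random-deadline question of \cite{bon} under its original contract only for the exponential law.

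\section{Conclusion}

Showing that a signal is still alive is a different statistical problem from showing that it once had an edge. Its optimal threshold is random, its information clock counts records of the likelihood ratio, and its Gaussian capacity is discontinuous at the frontier. Signals that can revive, and positions that can be reversed at a cost, are the natural next cases.

\appendix

\section{Proof of the live certification frontier}\label{app:frontier}

This appendix proves Theorem~\ref{thm:frontier}. Let $A/2=\ell+y$ with $|y-(1-\beta)/\eta|\le3$. Write $o_*$ for a term that is $O(e^{-c/\eta})$ uniformly in $y$ and $\ell\le1/\eta$, for some $c=c(\beta)>0$. Since $\pi$ is nondecreasing, it suffices to prove
\begin{equation}\label{eq:linear}
\pi(A)=\eta(y+2)+o_* .
\end{equation}

\subsection{Upper bound}

Put $M_t=(Z_t^*-\ell)_+$ and $G=Z_A^*-Z_A$. Under $\Po$, $Z_A-\ell\sim N(y,A)$, and both $y$ and $A$ have exact order $1/\eta$. By time reversal, $G$ has the law of $-\min_{[0,A]}Z$, while $-\min_{[0,\infty)}Z\sim\mathrm{Exp}(1)$. The Markov property at $A$ gives
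\[
1-\Eo G=\Eo\exp\bigl(-Z_A+\min_{[0,A]}Z\bigr)\le\Eo e^{-Z_A/2}=e^{-A/8}.
\]
Gaussian and exponential tail bounds now yield
\[
\Eo M_A=y+1+o_*,\qquad\Po(M_A=0)=o_*,\qquad\Po(Z_A^*\ge\bar h)=o_* .
\]
By Theorem~\ref{thm:uniform}, $\pi(A)\le\eta\Eo M_A+\Po(Z_A^*\ge\bar h)+\eta=\eta(y+2)+o_*$.

\subsection{Attaining rule}

Let $\theta$ be the almost surely unique time at which $Z$ attains its maximum on $[0,A]$. Let $D$ be the dual optional projection under $\Po$ of $t\mapsto\one_{\{\theta\le t,\,M_A>0\}}$. Thus $D$ is adapted, increasing and constant after $A$, and
\[
\Eo\int\xi_t\,dD_t=\Eo[\xi_\theta;M_A>0]
\]
for all nonnegative optional $\xi$. In particular $\Eo[D_A-D_{\nu-}\mid\F_\nu]\le1$ for all stopping times $\nu\le A$. For an adapted increasing process with this property, the energy inequality \cite[Chapter VI]{dm} gives $\Eo D_A^k\le k!$ for all $k$. Hence $\Eo e^{D_A/2}\le2$.

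Put $C_t=M_{t\wedge A}+D_t$. Fix a stopping time $\nu\le A$ and $E\in\F_\nu$. The measure $dM$ is carried by $\{Z=\ell+M\}$, and $Z_\theta=\ell+M_A$ on $\{M_A>0\}$. Therefore
\begin{align*}
\Ez[C_A-C_{\nu-};E]&=\Eo\Bigl[\int_{[\nu,A]}e^{-Z_t}\,dC_t;E\Bigr]\\
&\le\Eo[e^{-\ell-M_\nu}-e^{-\ell-M_A};E]+\Eo[e^{-\ell-M_A};E]
=\Eo[e^{-\ell-M_\nu};E].
\end{align*}
Since $\ell+M_\nu\ge Z_\nu$, the right side is at most $\Pz(E)$. It is also at most $e^{-\ell}$. Truncating $\eta C$ at $1$ only reduces its increments, so $K=1\wedge\eta C$ is live by Lemma~\ref{lem:cond}.

Its power is $\eta\Eo C_A-\eta\Eo(C_A-1/\eta)_+$, where $\Eo C_A=\Eo M_A+\Po(M_A>0)=y+2+o_*$. Finally, $C_A\le(Z_A-\ell)_++G+D_A$ gives
\[
\Bigl(C_A-\frac1\eta\Bigr)_+\le\Bigl(Z_A-\ell-\frac{1-2\beta/3}\eta\Bigr)_+
+\Bigl(G-\frac\beta{3\eta}\Bigr)_++\Bigl(D_A-\frac\beta{3\eta}\Bigr)_+ .
\]
Each term on the right has expectation $o_*$. This proves \eqref{eq:linear}.\qed

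\section{Proof for death at a fixed date}\label{app:fixed}

This appendix proves Theorem~\ref{thm:fixed}. Fix $\delta\in(0,1)$, and note that $\log A\sim\log(1/\alpha)$.

\subsection{Upper bound}

Consider the Shiryaev--Roberts statistic \cite{shi} for the loss of the drift,
\[
R_t=e^{-Z_t}\Bigl(1+\int_0^te^{Z_s}ds\Bigr).
\]
The constraint at $s$ implies $\Eo[e^{Z_s-Z_\tau};s\le\tau\le A]\le\alpha$. Integrate over $s\in[0,A]$ and add the constraint at $s=0$ to obtain
\begin{equation}\label{eq:sr}
\Eo[R_\tau;\tau\le A]\le\alpha(1+A).
\end{equation}
Under $\Po$ we have $dR=dt-R\,dB$, so $X=1/R$ solves $dX=X(1-X)\,dt+X\,dB$ with $X_0=1$. Put $\lambda=2(1-\delta)$. The generator of $X$ maps $e^{\lambda u}$ to $\lambda e^{\lambda u}(u-\delta u^2)$, which is bounded above on $u\ge0$ by a constant $C_\delta$. Stopping at the first passage of $X$ to $y>1$ gives
\[
\Po(X_A^*\ge y)\le(e^\lambda+C_\delta A)e^{-\lambda y}.
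\]
This tends to zero for $y=\log A/[2(1-\delta)^2]$. On $\{X_A^*<y,\ \tau\le A\}$ we have $yR_\tau\ge1$. By \eqref{eq:sr}, uniformly over rules,
\[
\Po(\tau\le A)\le y\alpha(1+A)+o(1)\longrightarrow x/(1-\delta)^2 .
\]

\subsection{Attaining rule}

Put $r=2/[(1-\delta)\log A]$ and $k(u)=2/(r+u)$. With $B_t=Z_t-t/2$, define
\[
\Lambda_t=\exp\Bigl(\int_0^tk(t-u)\,dB_u-\frac12\int_0^tk(u)^2du\Bigr),\qquad
K_t=1\wedge\frac\alpha r\int_0^t\Lambda_u\,du .
\]
Integration by parts gives a continuous adapted version of $\Lambda$. Under $\mathbb P^{(s)}$, the process $B$ has drift $-1$ after $s$. Hence, for $t\ge s$,
\[
\mathbb E^{(s)}\Lambda_t=\exp\Bigl(-\int_0^{t-s}k\Bigr)=\Bigl(\frac r{r+t-s}\Bigr)^2 .
\]
This integrates to $r$ over $t\ge s$. So $\mathbb E^{(s)}[K_\infty-K_s]\le\alpha$, and the rule satisfies every constraint.

We next bound its power. Under $\Po$, $\Eo\Lambda_t=1$, and $\log\Lambda_t$ has variance $v_t\le4/r=2(1-\delta)\log A$. Put $\widetilde\Lambda_t=\Lambda_t\wedge A^{1-\delta/2}$. Under the law tilted by $\Lambda_t$, the variable $\log\Lambda_t$ is $N(v_t/2,v_t)$. Chebyshev's inequality gives
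\[
0\le1-\Eo\widetilde\Lambda_t\le\Eo[\Lambda_t;\Lambda_t>A^{1-\delta/2}]\le\frac8{\delta^2\log A}.
\]
If $|t-s|=w\ge A^{\delta/4}$, then uniformly
\[
\Eo\widetilde\Lambda_s\widetilde\Lambda_t\le\exp\int_0^\infty k(u)k(u+w)\,du
=\exp\Bigl(\frac4w\log\Bigl(1+\frac wr\Bigr)\Bigr)=1+o(1).
\]
The remaining pairs occupy a fraction at most $2A^{\delta/4-1}$ of $[0,A]^2$, and for them $\Eo\widetilde\Lambda_s\widetilde\Lambda_t\le A^{1-\delta/2}$. Thus $A^{-1}\int_0^A\widetilde\Lambda_t\,dt$ has mean $1-o(1)$ and second moment at most $1+o(1)$, so it tends to $1$ in $L^2$. Since $\alpha A/r\to(1-\delta)x$,
\[
\liminf\Eo K_A\ge1\wedge(1-\delta)x .
\]
Let $\delta\downarrow0$ in both bounds.\qed

\section{Proof for convex decay}\label{app:convex}

This appendix proves Theorem~\ref{thm:convex}.

\subsection{The constant nine}

For $0<t\le T$, let $\phi_t(s)=(3s/t-1)/2$. Then $\|\phi_t\|_t^2=t/4$, and $\int_0^t\phi_tq=tq(t)/4$ for every affine $q$. Given $g\in\mathcal C$, let $q$ be the affine function that agrees with $g$ at $t/3$ and $t$. Convexity gives $\phi_t(g-q)\le0$ on $[0,t]$, so $\int_0^t\phi_tg\le tg(t)/4$. By Cauchy--Schwarz,
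\begin{equation}\label{eq:dlower}
d_t\ge\frac2{\sqrt t}\int_0^t\phi_tf .
\end{equation}
The right side is positive for small $t$, so $d>0$.

The function $f-f(t)\phi_t$ belongs to $\mathcal C$ and vanishes at $t$. Hence $d_t^2\le tf(t)^2/4$. Let $t\in(0,T)$ maximize $tf(t)^2$ on $[0,T]$. A supporting line of $f$ at $t$ vanishes at some $T'\in(t,T]$, and $f$ dominates its positive part on $[0,T]$. Therefore
\[
\|f\|_T^2\ge\frac{f(t)^2\,T'^3}{3(T'-t)^2}\ge\frac94\,tf(t)^2\ge9d^2,
\]
where the middle bound is the minimum over $T'>t$, attained at $T'=3t$. Equality forces $f$ to coincide with the supporting line on $[0,T]$. Conversely, if $f$ is affine on $[0,T]$, then \eqref{eq:dlower} at $t=T/3$ gives $d^2\ge tf(t)^2/4=\|f\|_T^2/9$.

\subsection{The frontier}

Fix $t$ with $d_t>0$. Project $f$ onto the closure in $L^2[0,t]$ of the convex cone $\{g\in\mathcal C:g(t)\le0\}$, and let $\psi$ be the normalized residual. Then $\int_0^t\psi g\le0$ on the cone and $\int_0^t\psi f=d_t$. Deploy at time $t$ if $\int_0^t\psi\,dY\ge z_{1-\alpha}$, and never otherwise. This rule satisfies \eqref{eq:convex} and has power $\Phi(ad_t-z_{1-\alpha})$. So $ad>z_{1-\alpha}+z_{1-\beta}$ is sufficient.

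For necessity, fix $\varepsilon>0$. For each $t\in(0,T]$ there is $g\in\mathcal C$ with $g(t)<0$ and $\|f-g\|_t<d+\varepsilon$: subtract a small constant from a near-minimizer. By continuity, $t$ lies in a relatively open interval $J\subset[0,T]$ such that $g\le0$ on $J$ and $\|f-g\|_{\sup J}<d+\varepsilon$. The same holds at $t=0$ with $g=0$. Finitely many of these intervals, say $m$, cover $[0,T]$, and $m$ does not depend on $a$ or $\alpha$.

For each interval, \eqref{eq:convex} gives $\mathbb P_{ag}(\tau\in J)\le\alpha$. Apply the Neyman--Pearson lemma at time $\sup J$ and sum over the cover:
\[
\mathbb P_{af}(\tau\le T)\le m\,\Phi\bigl(a(d+\varepsilon)-z_{1-\alpha}\bigr).
\]
Power $1-\beta$ therefore requires $a(d+\varepsilon)\ge z_{1-\alpha}+z_{(1-\beta)/m}$. Since $z_{1-\alpha}^2\sim2\log(1/\alpha)$ and $\varepsilon$ is arbitrary, the critical amplitude satisfies $a^2d^2\sim2\log(1/\alpha)$.\qed

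\begin{thebibliography}{99}\small
\bibitem{bon} N. Bonacorsi. Certified alpha capacity: statistical arbitrage when learning takes time. arXiv:2610.01115, 2026.
\bibitem{ceo} L. Carraro, N. El Karoui and J. Ob\l\'oj. On Az\'ema--Yor processes, their optimal properties and the Bachelier--drawdown equation. \emph{Ann. Probab.} 40, 2012.
\bibitem{cle} E. Clerico, T. Wegel, I. Azangulov and P. Rebeschini. Time-sensitive anytime-valid testing. arXiv:2605.06521, 2026.
\bibitem{de} T. De Angelis and E. Ekstr\"om. Playing with ghosts in a Dynkin game. \emph{Stochastic Process. Appl.} 130, 2020.
\bibitem{dm} C. Dellacherie and P.-A. Meyer. \emph{Probabilities and Potential B}. North-Holland, 1982.
\bibitem{dru} A. Drucker. High-confidence predictions under adversarial uncertainty. arXiv:1101.4446, 2011.
\bibitem{fel} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
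\bibitem{lor71} G. Lorden. Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.} 42, 1971.
\bibitem{lor77} G. Lorden. Nearly-optimal sequential tests for finitely many parameter values. \emph{Ann. Statist.} 5, 1977.
\bibitem{lx} Z. Lyu and X. Xu. Sequential selection against an adaptive opponent. arXiv:2611.30006, 2026.
\bibitem{mp} R. D. McLean and J. Pontiff. Does academic research destroy stock return predictability? \emph{J. Finance} 71, 2016.
\bibitem{mou} G. V. Moustakides. Sequential change detection revisited. \emph{Ann. Statist.} 36, 2008.
\bibitem{ny} A. Nikeghbali and M. Yor. Doob's maximal identity, multiplicative decompositions and enlargements of filtrations. \emph{Illinois J. Math.} 50, 2006.
\bibitem{qv} M. Qiao and G. Valiant. A theory of selective prediction. \emph{Conference on Learning Theory}, 2019.
\bibitem{sw} S. Sahu and M. T. Wells. The price of current-effect inference in nonstationary multi-armed bandits. arXiv:2610.29982, 2026.
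\bibitem{shi} A. N. Shiryaev. On optimum methods in quickest detection problems. \emph{Theory Probab. Appl.} 8, 1963.
\bibitem{sin} I. Singh. Limits of statistical assurance for embodied and agentic AI under adaptive adversaries. arXiv:2610.18948, 2026.
\bibitem{wald} A. Wald. \emph{Sequential Analysis}. Wiley, 1947.
\end{thebibliography}

\end{document}
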